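# Sharp Jump and Variation Bounds for Distributed Constrained Optimization over Noisy Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the projected subgradient algorithm of Srivastava, Nedić and Stipanović, which minimizes a sum of convex functions over an intersection of private compact convex sets when links and subgradients are noisy. Their main theorem states that the iterates converge almost surely to an optimal point. Under the same hypotheses, we prove that the expected number of jumps of size $\varepsilon$ along the entire trajectory is $O(\varepsilon^{-2})$, and that the trajectory has finite $q$-variation for every $q>2$. Neither exponent can be improved. For $1<p<2$, we prove that the $p$-variation is finite when the zero-mean noises have bounded $p$-th moments and the consensus and subgradient step sizes satisfy $\sum\alpha_k^p+\sum\alpha_k(\gamma_k/\alpha_k)^p<\infty$. Among the step sizes of the original theorem with $\gamma_k/\alpha_k$ nonincreasing, this condition is also necessary in the worst case. The upper bounds extend to linearly regular constraint sets and to balanced random digraphs that satisfy a joint connectivity condition.**

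## I. Introduction

In many networked decision problems each agent knows one term of the objective and one of the constraints. Nedić, Ozdaglar and Parrilo [15] proposed to solve such problems by combining local averaging with projected subgradient steps. Srivastava, Nedić and Stipanović [22] adapted the method to noisy links by using a step size $\alpha_k$ for averaging and a second step size $\gamma_k$ for the subgradients. Their main result [22, Theorem 3] gives almost sure convergence to an optimal point. It assumes compact sets whose intersection has an interior point, symmetric graphs that are connected at all times, noise of bounded variance, and step sizes with $\sum\gamma_k=\infty$ and $\sum(\alpha_k^2+\gamma_k^2/\alpha_k)<\infty$.

Later work has relaxed the model in several ways. It covers asynchronous random networks [21], delays on noiseless links [12], and unconstrained problems on jointly connected random digraphs [11]. Rates under imperfect communication are known for objective values [6], for stationarity in smooth problems [13], and for the distance to the solution under strong convexity [20]. For a single agent, nearly tight almost sure rates for objective values appear in [18].

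These results do not quantify the convergence of the iterates on a general convex problem, and no uniform rate can do so. To see this, let every agent minimize $ax$ over $[-1,1]$ without noise, starting from $0$. The iterates tend to $-1$ for each $a>0$, but at any prescribed time they are still near $0$ if $a$ is small. The same obstruction arises for martingales and ergodic averages. There, the quantitative form of almost sure convergence is a bound on the number $N(\varepsilon)$ of jumps of size $\varepsilon$, or on the $q$-variation $V_q$ of the path [9], [19], [3].

In this paper we prove such bounds for the unchanged algorithm of [22]. Under the hypotheses of [22, Theorem 3] we obtain
$$\mathbb E[N(\varepsilon)]=O(\varepsilon^{-2}),\qquad \mathbb E[V_q^q]<\infty\quad\text{for all }q>2,$$
and we show that both exponents are optimal. We also determine how faster decay of the step sizes improves the path. For $\alpha_k=(k+1)^{-\theta_1}$ and $\gamma_k=(k+1)^{-\theta_2}$ in the range allowed in [22], $V_q$ is almost surely finite on all problems of that model if and only if
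$$q>\max\Big\{\frac1{\theta_1},\ \frac{1-\theta_1}{\theta_2-\theta_1}\Big\}.$$
Our hypotheses are also weaker than those of [22]. Linear regularity replaces the interior point, and the graphs may be directed and random if they are balanced and jointly connected. The noise may have infinite variance if it has bounded moments of some order $p>1$ and the step sizes satisfy the corresponding summability condition. In a fixed dimension our constants are polynomial in the number of agents and the other model parameters. They grow faster than exponentially with the dimension.

The closest earlier results are of two kinds. The first is the theorem of Manselli and Pucci [14] that bounded steepest descent curves of convex functions have finite length. It was extended to self-contracted curves and their relaxations in [4], [5], and to noiseless gradient and proximal methods in [7], [2]. The trajectories studied here are not self-contracted and can have infinite length. The second kind consists of quantitative versions of the Robbins–Siegmund theorem [17] and of Fejér monotonicity [8], [16], which yield metastability bounds in general settings. To our knowledge, the bound of order $\varepsilon^{-2}$ for the iterates is new even for the projected stochastic subgradient method with one agent.

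Our Lemma 2 adapts the cone argument of [14], [4], [5], and our counting of martingale excursions by stopping times follows [19], [3]. The new step is to show that the trajectory is nearly self-contracted on suitable random blocks, and then to compare the jump counts at two scales.

Section II introduces the model and bounds the consensus error. Section III proves the main theorem and its sharpness. Section IV concludes.

Notation. We write $\|\cdot\|$ for the Euclidean norm and $P_Y[\cdot]$ for the projection on a closed convex set $Y$. Bold letters denote stacked vectors $\mathbf x=(x_1,\dots,x_m)\in\mathbb R^{mn}$. The matrix $J$ is the orthogonal projection on the $n$-dimensional subspace $\{x_1=\dots=x_m\}$. Given a filtration $\{\mathcal F_k\}$, we put $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$.

## II. Constrained Consensus

Agent $i\in\{1,\dots,m\}$ holds a convex function $f_i:\mathbb R^n\to\mathbb R$ and a set $X_i\subset\mathbb R^n$. Together the agents wish to
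$$\text{minimize } f(x)=\sum_{i=1}^m f_i(x)\quad\text{subject to } x\in X=\bigcap_{i=1}^mX_i .$$
We denote the optimal value by $f^*$ and the optimal set by $X^*$. Starting from $x_i(0)\in X_i$, the agents compute
$$\begin{aligned}v_i(k)&=x_i(k)+\alpha_k\sum_{j\ne i}r_{ij}(k)\big(x_j(k)-x_i(k)\big)+\alpha_k\xi_i(k),\\ x_i(k+1)&=P_{X_i}\big[v_i(k)-\gamma_k\big(g_i(k)+e_i(k)\big)\big].\end{aligned}\tag{1}$$
Here $g_i(k)\in\partial f_i(v_i(k))$, the vector $\xi_i(k)$ is the total link noise at agent $i$, and $e_i(k)$ is the subgradient error. The step sizes $\alpha_k,\gamma_k>0$ are deterministic. Up to a shift of the time index, (1) is algorithm (8) of [22].

The state $\mathbf x(k)$ and the weights $r_{ij}(k)$ are $\mathcal F_k$-measurable, while $\boldsymbol\xi(k),\mathbf g(k),\mathbf e(k)$ are $\mathcal F_{k+1}$-measurable. Define $L_k$ by $(L_k\mathbf x)_i=\sum_{j\neq i}r_{ij}(k)(x_i-x_j)$, and put
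$$F(\mathbf x)=\sum_if_i(x_i),\qquad \mathcal C=X_1\times\dots\times X_m,\qquad \mathcal X=\{(z,\dots,z):z\in X\}.$$
This section bounds the consensus error
$$d_k=\|\mathbf x(k)-\mathbf z(k)\|,\qquad \mathbf z(k)=P_{\mathcal X}[\mathbf x(k)].$$

### A. Model Assumptions

Fix an exponent $p\in(1,2]$.

Assumption 1:
1) (*Balanced weights*) For all $i\neq j$ and all $k$, we have $0\le r_{ij}(k)\le\eta'$ and $\sum_{l\ne i}r_{il}(k)=\sum_{l\ne i}r_{li}(k)$.
2) (*Joint connectivity*) There are $\eta>0$ and an integer $B\ge1$ such that, for every $k$, almost surely
$$\Big\langle\mathbf x,\ \mathbb E_k\Big[\sum_{l=k}^{k+B-1}\alpha_lL_l\Big]\mathbf x\Big\rangle\ge\eta\Big(\sum_{l=k}^{k+B-1}\alpha_l\Big)\|\mathbf x-J\mathbf x\|^2\quad\text{for all }\mathbf x .$$

The networks of [22] satisfy this assumption with $B=1$ for arbitrary step sizes. If $\alpha_{k+1}/\alpha_k$ is bounded above and away from zero, part 2 also holds for balanced graphs whose nonzero weights are bounded below and whose union over any $B$ consecutive steps is connected. Its conditional form is modeled on [11].

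Assumption 2: For all $k$, we have $\mathbb E_k[\boldsymbol\xi(k)]=\mathbb E_k[\mathbf e(k)]=0$, $\mathbb E\|\boldsymbol\xi(k)\|^p\le\mu^p$ and $\mathbb E\|\mathbf e(k)\|^p\le\mu^p$.

The noise model of [22] satisfies this assumption with $p=2$. Here we understand the zero-mean condition on the subgradient errors to include conditioning on the past, as the proof of [22, Lemma 5] does.

Assumption 3:
1) The sets $X_i$ are compact and convex, and $X$ is nonempty.
2) (*Linear regularity*) There is $\kappa>0$ such that $\operatorname{dist}(\mathbf x,\mathcal X)\le\kappa\|\mathbf x-J\mathbf x\|$ for all $\mathbf x\in\mathcal C$.

Part 2 holds when $X$ has an interior point, by [22, Lemma 4 and Eq. (12)]. It also holds when the sets are polyhedral, or when their relative interiors have a common point. Indeed, in these cases $\operatorname{dist}(x,X)\le\kappa'\max_i\operatorname{dist}(x,X_i)$ on each bounded set, for some $\kappa'$ [1], and we can apply this to the mean of $x_1,\dots,x_m$.

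The step sizes enter our bounds through
$$S_p=\sum_{k=0}^\infty\big(\alpha_k^p+\gamma_k^p+\alpha_k\lambda_k^p\big),\qquad\lambda_k=\gamma_k/\alpha_k .$$
Since $\gamma_k^p=\alpha_k^{p-1}\cdot\alpha_k\lambda_k^p$, the middle term is summable whenever the other two are.

The step size conditions of [22, Assumption 5] are equivalent to $S_2<\infty$ and $\sum\gamma_k=\infty$. The further conditions $\sum\alpha_k=\infty$ and $\sum\alpha_k\gamma_k<\infty$ listed there follow from the Cauchy–Schwarz inequality. The condition $\sum\min(\alpha_k,\gamma_k)=\infty$ follows from $\sum_{k:\gamma_k>\alpha_k}\gamma_k\le S_2$.

Let $\Delta\ge1$ bound the diameter of $\mathcal C$. Let $G$ bound the subgradients of $F$ on the compact set of points within distance $1$ of $\mathcal C$, so that $F$ is $G$-Lipschitz there. The letter $C$ denotes constants that may change from line to line. They depend only on $n$, $p$ and
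$$m,\ B,\ 1/\eta,\ \eta',\ \mu,\ \kappa,\ \Delta,\ G,$$
and for fixed $n$ and $p$ they are bounded by a polynomial in the displayed quantities.

### B. Preliminary Results

Algorithm (1) can be written as $\mathbf x(k+1)=P_{\mathcal C}[\mathbf x(k)+\mathbf u_k]$, where
$$\mathbf u_k=-\alpha_kL_k\mathbf x(k)-\gamma_k\mathbf g(k)+\mathbf w_k,\qquad \mathbf w_k=\alpha_k\boldsymbol\xi(k)-\gamma_k\mathbf e(k).$$
We measure the size of step $k$ by
$$\sigma_k=\alpha_k\big(1+\|L_k\mathbf x(k)\|+\|\boldsymbol\xi(k)\|\big)+\gamma_k\big(1+\|\mathbf e(k)\|\big).$$

Lemma 1: Let Assumptions 1–3 hold.
1) We have $\|\mathbf x(k+1)-\mathbf x(k)\|\le\|\mathbf u_k\|$ and, for all $\mathbf y\in\mathcal C$,
$$\|\mathbf x(k+1)-\mathbf y\|^2\le\|\mathbf x(k)-\mathbf y\|^2+2\langle\mathbf u_k,\mathbf x(k)-\mathbf y\rangle+\|\mathbf u_k\|^2.\tag{2}$$
2) For $\mathbf y\in\mathcal X$, we have $L_k\mathbf y=0$ and $\langle L_k\mathbf x(k),\mathbf x(k)-\mathbf y\rangle\ge0$. Also, $\|L_k\|\le C$ and $\|L_k\mathbf x(k)\|\le Cd_k$.
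3) Each of $\alpha_k$, $\gamma_k$, $\|\mathbf w_k\|$ and $\|\mathbf v(k)-\mathbf x(k)\|$ is at most $\sigma_k$. Also, $\mathbb E_k[\mathbf w_k]=0$ and $\mathbb E[\sigma_k^p]\le C(\alpha_k^p+\gamma_k^p)$.
4) If $\sigma_k\le1$, then $\|\mathbf g(k)\|\le G$, $\|\mathbf u_k\|\le(1+G)\sigma_k$ and, for all $\mathbf y\in\mathcal C$,
$$\langle\mathbf g(k),\mathbf y-\mathbf x(k)\rangle\le F(\mathbf y)-F(\mathbf x(k))+2G\sigma_k.\tag{3}$$

Proof: Part 1 holds because $P_{\mathcal C}$ is nonexpansive. Balanced weights give $\langle\mathbf x,L_k\mathbf x\rangle=\frac12\sum_{i\ne j}r_{ij}(k)\|x_i-x_j\|^2\ge0$ and $\|L_k\|\le2m\eta'$. Part 2 follows, since $L_k\mathbf x(k)=L_k(\mathbf x(k)-\mathbf y)$ for $\mathbf y\in\mathcal X$. Part 3 follows from the definitions, Assumption 2 and $d_k\le\Delta$.

If $\sigma_k\le1$, then $\mathbf v(k)$ lies within distance $1$ of $\mathcal C$, which gives the bounds on $\mathbf g(k)$ and $\mathbf u_k$. To obtain (3), start from $\langle\mathbf g(k),\mathbf y-\mathbf v(k)\rangle\le F(\mathbf y)-F(\mathbf v(k))$. Replacing $\mathbf v(k)$ by $\mathbf x(k)$ changes each side by at most $G\sigma_k$. ■

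### C. Summability of the consensus error

Theorem 1: Let Assumptions 1–3 hold. Then $\sum_{k}\alpha_k\mathbb E[d_k^p]\le C(1+S_p)$.

Proof: Fix $k$, and write $d=d_k$ and $\mathbf y=\mathbf x(k)-\mathbf z(k)$. All sums over $l$ run from $k$ to $k+B-1$. Put
$$\bar\alpha=\sum_l\alpha_l,\quad\bar\gamma=\sum_l\gamma_l,\quad\bar\sigma=\sum_l\sigma_l,\quad\mathbf h=\sum_l(\mathbf w_l-\alpha_lL_l\mathbf y).$$
Then $\|\mathbf h\|\le C\bar\sigma$.

Suppose first that $\bar\sigma\le1$. Lemma 1 gives $\|\mathbf x(l)-\mathbf x(k)\|\le C\bar\sigma$ for $k\le l\le k+B$. Since $L_l\mathbf y=L_l\mathbf x(k)$, it follows that $\|\sum_l\mathbf u_l-\mathbf h\|\le G\bar\gamma+C\bar\sigma^2$. Summing (2) with the comparison point $\mathbf z(k)$ and using $d\le\Delta$, we get
$$d_{k+B}^2\le d^2+2\Big\langle\sum_l\mathbf u_l,\mathbf y\Big\rangle+C\bar\sigma^2\le d^2+2\langle\mathbf h,\mathbf y\rangle+2G\bar\gamma d+C\bar\sigma^2.\tag{4}$$

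We claim that, whatever the value of $\bar\sigma$,
$$d_{k+B}^p\le d^p+p\,d^{p-2}\langle\mathbf h,\mathbf y\rangle+pG\bar\gamma d^{p-1}+C\bar\sigma^p,\tag{5}$$
where the second term on the right is read as zero when $d=0$. If $\bar\sigma\le\min(1,d)$, we combine (4) with the concavity bound $t^{p/2}\le d^p+\frac p2d^{p-2}(t-d^2)$ and with $d^{p-2}\bar\sigma^2\le\bar\sigma^p$. Otherwise, either $\bar\sigma>1$ or $d<\bar\sigma\le1$. In both cases $d$ and $d_{k+B}$ are at most $C\bar\sigma$. Then $d_{k+B}^p$ and $|d^{p-2}\langle\mathbf h,\mathbf y\rangle|$ are at most $C\bar\sigma^p$, and (5) holds again.

Assumptions 1–3 give
$$\mathbb E_k\langle\mathbf h,\mathbf y\rangle\le-\eta\bar\alpha\|\mathbf x(k)-J\mathbf x(k)\|^2\le-\eta\kappa^{-2}\bar\alpha d^2.$$
By the inequalities of Young and Jensen,
$$G\bar\gamma d^{p-1}\le\tfrac12\eta\kappa^{-2}\bar\alpha d^p+C\bar\alpha(\bar\gamma/\bar\alpha)^p\le\tfrac12\eta\kappa^{-2}\bar\alpha d^p+C\sum_l\alpha_l\lambda_l^p.$$
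Taking expectations in (5) and using $\bar\alpha\ge\alpha_k$, we obtain
$$\frac{p\eta}{2\kappa^2}\alpha_k\mathbb E[d_k^p]\le\mathbb E[d_k^p]-\mathbb E[d_{k+B}^p]+C\sum_l(\alpha_l^p+\gamma_l^p+\alpha_l\lambda_l^p).$$
We sum over $k$. The telescoping terms contribute at most $B\Delta^p$, and the others at most $CBS_p$. ■

## III. Distributed Optimization

### A. Jumps and variation

An *$\varepsilon$-jump* of a sequence $\{y_k\}$ is a pair $s<t$ with $\|y_t-y_s\|\ge\varepsilon$. The *number of $\varepsilon$-jumps* is the supremum of all $M$ for which there are such pairs with $s_1<t_1\le s_2<t_2\le\dots\le s_M<t_M$. We write $N(\varepsilon)$ for this number for the sequence $\{\mathbf x(k)\}$. For $q\ge1$, the *$q$-variation* is
$$V_q=\sup_{M,\ k_0<\dots<k_M}\Big(\sum_{l=1}^M\|\mathbf x(k_l)-\mathbf x(k_{l-1})\|^q\Big)^{1/q}.$$

The iterates converge exactly when $N(\varepsilon)<\infty$ for every $\varepsilon>0$. The count also has a direct meaning. If an agent revises its implemented decision only when its iterate has moved by $\varepsilon$ since the last revision, then it makes at most $N(\varepsilon)$ revisions in total.

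Let $K>1$ and $\varepsilon_j=\Delta K^{-j}$. Grouping the increments whose sizes lie in $[\varepsilon_j,\varepsilon_{j-1})$ gives
$$V_q^q\le K^q\sum_{j\ge0}\varepsilon_j^qN(\varepsilon_j).\tag{6}$$

### B. Preliminary Results

Consider points $y_k$ carrying labels $\varphi_k\in\mathbb R\cup\{+\infty\}$, and let $\zeta>0$. We call the sequence *$\zeta$-descending* if
$$\|y_t-y_\ell\|^2\le\|y_s-y_\ell\|^2+\zeta^2\tag{7}$$
for all indices $s\le t$ and $\ell$ such that $\varphi_\ell\le\varphi_k$ for every $s\le k<t$. The labels need not be monotone.

Lemma 2: Let $y_0,\dots,y_T$ be $\zeta$-descending.
1) For each $t$ there is $s\le t$ with $\varphi_s=\min_{k\le t}\varphi_k$ and $\|y_t-y_s\|\le\zeta$.
2) Suppose that the points lie in a Euclidean space of dimension $n$ and have mutual distances at most $\rho$. Then the number of $10\zeta$-jumps is at most $A_n\rho/\zeta$, where $A_n=2\sqrt{n+1}\,(1+4\sqrt{n+1})^n$.

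Proof: Call $s$ a *record* if $\varphi_s=\min_{k\le s}\varphi_k$. The last record $s\le t$ minimizes the label over $\{0,\dots,t\}$. Hence (7) applies with $\ell=s$, which proves part 1.

Put $i_0=0$, and let $i_{l+1}$ be the first record after $i_l$ with $\|y_{i_{l+1}}-y_{i_l}\|\ge4\zeta$. Suppose that this selection ends at $i_M$. Every $y_t$ is within $\zeta$ of the point at its last record, and is therefore at distance less than $5\zeta$ from the last point selected up to time $t$. Consequently, for each $10\zeta$-jump $(s,t)$, the interval $(s,t]$ contains one of $i_1,\dots,i_M$. It remains to bound $M$.

Fix $l<M$, and put $b_j=y_{i_j}-y_{i_l}$ for $j>l$. For $l<j\le j'$, we may apply (7) with $(s,t,\ell)=(i_l,i_j,i_{j'})$, because $i_{j'}$ is a record. This gives
$$2\langle b_j,b_{j'}\rangle\ge\|b_j\|^2-\zeta^2.\tag{8}$$
Taking $j=l+1$ and using $\|b_{l+1}\|\ge4\zeta$, we find that $\|b_{j'}\|\ge\zeta$ for all $j'>l$. Then (8) shows that the unit vectors $b_j/\|b_j\|$ have nonnegative pairwise inner products.

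Let $h$ be the point of least norm in their convex hull. By Carathéodory's theorem, $h$ is a convex combination of at most $n+1$ of them. Thus $\|h\|^2$ is at least the sum of the squared coefficients, which is at least $1/(n+1)$. Minimality gives $\langle h,b_j\rangle\ge\|h\|^2\|b_j\|$. With $\beta=1/(2\sqrt{n+1})$, we obtain
$$\langle h/\|h\|,b_j\rangle\ge2\beta\|b_j\|\quad\text{for all }j>l.$$

Fix a $\beta$-net of the unit sphere with at most $(1+2/\beta)^n$ elements, and let $a_l$ be an element within $\beta$ of $h/\|h\|$. Then
$$\langle a_l,y_{i_j}-y_{i_l}\rangle\ge\beta\zeta\quad\text{for all }j>l.$$
Suppose that the same element $a$ is assigned to $l_1<\dots<l_\nu<M$. Then $\langle a,y_k\rangle$ increases by at least $\beta\zeta$ at each step along $i_{l_1},\dots,i_{l_\nu},i_M$, so $\nu\beta\zeta\le\rho$. Summing over the net yields $M\le A_n\rho/\zeta$. ■

We now cut the trajectory into blocks to which Lemma 2 applies. Fix $R>0$ and $0<\delta\le\min(1,R)$. Put $\psi(t)=\min(t,t^2)$, and give step $k$ the cost
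$$c_k=\psi(\sigma_k/\delta)+\frac{(\alpha_kd_k+\gamma_k)\min(d_k,\delta)}{\delta^2}.$$
Let $\Phi(\delta)=\mathbb E[\sum_kc_k]$.

The first block starts at time $0$. If a block starts at time $a$, the next one starts at the first time $b>a$, if there is one, at which at least one of the following holds:

(i) $\|\mathbf x(b)-\mathbf x(a)\|\ge R$;

(ii) $\sum_{k=a}^{b-1}c_k\ge1$;

(iii) $\|\sum_{k=a}^{b-1}W_k\|\ge\delta$, where $W_k=\big(\mathbf w_k,\ \langle\mathbf w_k,\mathbf x(k)-\mathbf x(a)\rangle/R\big)\in\mathbb R^{mn+1}$.

We call $b$ a *cut*. The block is $\{a,\dots,b-1\}$, or $\{a,a+1,\dots\}$ if no such $b$ exists. The cuts are stopping times, so $\mathbb E_k[W_k]=0$. Since (i) fails inside a block, $\|W_k\|\le\sqrt2\,\sigma_k$.

Call an index $k$ *calm* if $d_k\le\delta$. We give it the label $\varphi_k=F(\mathbf z(k))$ if it is calm, and $\varphi_k=+\infty$ otherwise.

Lemma 3: Let Assumptions 1–3 hold. There is a constant $C_0\ge\Delta$, independent of $R$ and $\delta$, such that the following statements hold on every block, with $\zeta=\sqrt{C_0R\delta}$.
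1) The sequence $\mathbf x(k)$ is $\zeta$-descending.
2) The number of $60\zeta$-jumps is at most $2A_nR/(5\zeta)$.

Proof: Let the block start at $a$. Take $s\le t$ and $\ell$ in the block with $\varphi_\ell\le\varphi_k$ for $s\le k<t$. All sums below run over $s\le k<t$. Since (ii) and (iii) fail inside the block,
$$\sum c_k<1,\qquad\Big\|\sum W_k\Big\|\le2\delta.$$
In particular, $\sigma_k<\delta\le1$ for these $k$, and $\sum\sigma_k^2\le\delta^2$. Lemma 1 then gives $\sum\|\mathbf u_k\|^2\le C\delta^2$.

Let $\mathbf y=\mathbf z(\ell)$ if $\ell$ is calm, and $\mathbf y=\mathbf x(\ell)$ otherwise. In both cases $\mathbf y\in\mathcal C$ and $\|\mathbf y-\mathbf x(\ell)\|\le\delta$. Hence $\|\mathbf x(a)-\mathbf y\|\le2R$, and $\|\mathbf x(k)-\mathbf y\|\le3R$ throughout the block. The noise terms satisfy the pathwise bound
$$\sum\langle\mathbf w_k,\mathbf x(k)-\mathbf y\rangle=\sum\langle\mathbf w_k,\mathbf x(k)-\mathbf x(a)\rangle+\Big\langle\sum\mathbf w_k,\mathbf x(a)-\mathbf y\Big\rangle\le6R\delta.$$

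Next consider the drift terms
$$D_k=\langle-\alpha_kL_k\mathbf x(k)-\gamma_k\mathbf g(k),\ \mathbf x(k)-\mathbf y\rangle.$$
If $k$ is not calm, then
$$D_k\le CR(\alpha_kd_k+\gamma_k)\le CR\delta c_k.$$
If $k$ is calm, then $\varphi_\ell\le\varphi_k<\infty$, so $\ell$ is calm as well. Thus $\mathbf y\in\mathcal X$ and $F(\mathbf y)\le F(\mathbf z(k))\le F(\mathbf x(k))+Gd_k$. By part 2 of Lemma 1 and (3),
$$D_k\le G\gamma_k(d_k+2\sigma_k)\le2G(\gamma_kd_k+\sigma_k^2)\le2G\delta^2c_k.$$
Summing (2) and using $\delta\le R$, we obtain
$$\|\mathbf x(t)-\mathbf y\|^2-\|\mathbf x(s)-\mathbf y\|^2\le CR\delta.$$
Replacing $\mathbf y$ by $\mathbf x(\ell)$ changes the left side by at most $2\delta\|\mathbf x(t)-\mathbf x(s)\|\le4R\delta$. This proves part 1.

If the block has no calm index, (7) with $\ell=s$ shows that any two of its points are within $\zeta$ of each other, and part 2 is immediate. Otherwise, let $t_0$ be its first calm index. Each earlier point $\mathbf x(s)$ is within $\zeta$ of $\mathbf x(t_0)$, by (7) with $\ell=s$ and $t=t_0$. Each later point is within $\zeta$ of a point with a calm index, by part 1 of Lemma 2. Since $\delta\le\zeta$, it follows that
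$$\|\mathbf x(k)-J\mathbf x(k)\|\le d_k\le2\zeta$$
on the whole block.

Passing from $\mathbf x(k)$ to $J\mathbf x(k)$ therefore lowers squared mutual distances by at most $16\zeta^2$, and it never raises them. Hence the points $J\mathbf x(k)$ are $5\zeta$-descending. They lie in a space of dimension $n$ and have mutual distances at most $2R$. Every $60\zeta$-jump of $\mathbf x(k)$ is a $50\zeta$-jump of $J\mathbf x(k)$. Applying Lemma 2 to the finite initial segments of the block proves part 2. ■

Lemma 4: Let Assumptions 1–3 hold. For $K\ge1$ and $0<\varepsilon\le\Delta$, put $\delta=\varepsilon/(3600\,C_0K)$. Then
$$\mathbb E[N(\varepsilon)]\le25A_nK\big(1+\mathbb E[N(K\varepsilon)]+11\,\Phi(\delta)\big).\tag{9}$$

Proof: Take $R=K\varepsilon$. Then $\delta\le\min(1,R)$ and $\zeta=\varepsilon/60$. By Lemma 3, each block contains at most $24A_nK$ jumps of size $\varepsilon$. A jump $(s,t)$ that is not contained in one block has a cut in $(s,t]$. Let $Z_1,Z_2,Z_3$ count the cuts at which (i), (ii), (iii) hold, respectively. Then
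$$N(\varepsilon)\le25A_nK(1+Z_1+Z_2+Z_3),\qquad Z_1\le N(K\varepsilon),\qquad Z_2\le\sum_kc_k.$$

To bound $Z_3$, we use $H(y)=\sqrt{1+\|y\|^2}-1$. Its gradient and Hessian have norm at most $1$, so
$$H(y+w)\le H(y)+\langle\nabla H(y),w\rangle+2\psi(\|w\|).\tag{10}$$
Let $Y_k=\delta^{-1}\sum_{l=a}^{k-1}W_l$, where $a$ is the start of the block containing $k$. Then $Y_k$ is $\mathcal F_k$-measurable and $\|Y_k\|<1$. Moreover, $Y_{k+1}$ equals $0$ if $k+1$ is a cut, and $Y_k+W_k/\delta$ otherwise. Hence
$$(\sqrt2-1)\,\mathbf 1\{k+1\text{ is a cut at which (iii) holds}\}+H(Y_{k+1})\le H(Y_k+W_k/\delta).$$
We apply (10), take expectations and sum over $k$. Since $\psi(\sqrt2t)\le2\psi(t)$, this gives
$$(\sqrt2-1)\,\mathbb E[Z_3]\le4\sum_k\mathbb E[\psi(\sigma_k/\delta)]\le4\Phi(\delta).$$
Thus $\mathbb E[Z_3]\le10\Phi(\delta)$, and (9) follows. ■

### C. Almost sure convergence and finite variation

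In (9), a change of scale by $K$ costs a factor that is only linear in $K$. For large $K$ this factor is smaller than $K^p$, which allows an induction on scales.

Theorem 2: Let Assumptions 1–3 hold for some $p\in(1,2]$, and let $S_p<\infty$. Then the iterates of (1) have the following properties.
1) For every $\varepsilon>0$,
$$\mathbb E[N(\varepsilon)]\le C(1+S_p)\,\varepsilon^{-p}.$$
2) If $p<2$, then $\mathbb E[V_p^p]\le C(1+S_p)$. If $p=2$, then $\mathbb E[V_q^q]\le C_q(1+S_2)$ for every $q>2$, where $C_q$ also depends on $q$.
3) The sequence $\mathbf x(k)$ converges almost surely. If $\sum_k\gamma_k=\infty$, then almost surely all the $x_i(k)$ have the same limit, and it belongs to $X^*$.

Proof: Let $K=(50A_n)^{1/(p-1)}$, and put
$$\varepsilon_j=\Delta K^{-j},\qquad\delta_j=\frac{\varepsilon_j}{3600\,C_0K},\qquad a_j=\varepsilon_j^p\,\mathbb E[N(\varepsilon_j)].$$
We have $a_{-1}=0$ because $\varepsilon_{-1}>\Delta$. Multiplying (9) by $\varepsilon_j^p$ and using $25A_nK^{1-p}=\frac12$, we obtain
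$$a_j\le\tfrac12a_{j-1}+C\big(\varepsilon_j^p+\delta_j^p\Phi(\delta_j)\big),\qquad j\ge0.\tag{11}$$

Since $\alpha_kd_k+\gamma_k=\alpha_k(d_k+\lambda_k)$, the cost of a step satisfies
$$c_k\le\psi(\sigma_k/\delta)+\alpha_k\psi\big((d_k+\lambda_k)/\delta\big).\tag{12}$$
Lemma 1 and Theorem 1 give
$$\mathbb E\Big[\sum_k\big(\sigma_k^p+\alpha_k(d_k+\lambda_k)^p\big)\Big]\le C(1+S_p).\tag{13}$$
As $\psi(t)\le t^p$, relations (12) and (13) imply $\delta_j^p\Phi(\delta_j)\le C(1+S_p)$. Induction in (11) now yields $\sup_ja_j\le C(1+S_p)$. For $\varepsilon_j\le\varepsilon<\varepsilon_{j-1}$ we have $\varepsilon^p\mathbb E[N(\varepsilon)]\le K^pa_j$, while $N(\varepsilon)=0$ for $\varepsilon>\Delta$. This proves part 1. Together with (6), it also proves part 2 for $p=2$.

Now let $1<p<2$. For every $t>0$, summing two geometric series gives
$$\sum_j\delta_j^p\psi(t/\delta_j)=t\sum_{j:\delta_j\le t}\delta_j^{p-1}+t^2\sum_{j:\delta_j>t}\delta_j^{p-2}\le Ct^p.$$
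By (12) and (13), it follows that $\sum_j\delta_j^p\Phi(\delta_j)\le C(1+S_p)$. Summing (11) over finite ranges and passing to the limit, we get $\sum_ja_j\le C(1+S_p)$. Relation (6) completes the proof of part 2.

By part 1, almost surely $N(\varepsilon_j)<\infty$ for all $j$. Thus $\mathbf x(k)$ is a Cauchy sequence and converges. Suppose now that $\sum\gamma_k=\infty$. Hölder's inequality, applied to $\gamma_k=\alpha_k^{1-1/p}(\alpha_k\lambda_k^p)^{1/p}$, shows that $\sum\alpha_k=\infty$. By Theorem 1, the convergent sequence $d_k$ must then tend to zero. Hence all agents have a common limit $x^*\in X$.

Fix $z\in X^*$ and put $\mathbf y=(z,\dots,z)$. By (13), almost surely $\sigma_k\to0$ and $\sum\sigma_k^2<\infty$. For all large $k$, Lemma 1 gives
$$\begin{aligned}\|\mathbf x(k+1)-\mathbf y\|^2\le{}&\|\mathbf x(k)-\mathbf y\|^2-2\gamma_k\big(F(\mathbf x(k))-f^*-2G\sigma_k\big)\\&+2\langle\mathbf w_k,\mathbf x(k)-\mathbf y\rangle+C\sigma_k^2.\end{aligned}\tag{14}$$
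By (10), the martingale $M_t=\sum_{k<t}\langle\mathbf w_k,\mathbf x(k)-\mathbf y\rangle$ satisfies
$$\mathbb E[H(M_t)]\le2\Delta^p\sum_k\mathbb E[\sigma_k^p]<\infty.$$
It is therefore bounded in $L^1$ and converges almost surely. If $f(x^*)>f^*$, summing (14) would force $\|\mathbf x(k)-\mathbf y\|^2\to-\infty$. Hence $x^*\in X^*$ almost surely. ■

For $p=2$, part 3 contains [22, Theorem 3], and parts 1 and 2 strengthen its conclusion with no added hypothesis. The argument also covers the classical centralized method.

Corollary 1: Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $f:\mathbb R^n\to\mathbb R$ be convex. Consider
$$x(k+1)=P_X[x(k)-\gamma_k(g(k)+e(k))],\qquad x(0)\in X,$$
where $g(k)\in\partial f(x(k))$ and $e(k)$ satisfies Assumption 2. If $\sum_k\gamma_k^p<\infty$, then the conclusions of Theorem 2 hold with $\sum_k\gamma_k^p$ in place of $S_p$.

Proof: Take $m=1$ and $\alpha_k=0$, so that $d_k=0$ and $c_k=\psi(\sigma_k/\delta)$. Lemmas 1–4 do not use the positivity of $\alpha_k$. The proof of Theorem 2 applies with the terms $d_k+\lambda_k$ deleted from (12) and (13), and Theorem 1 is not needed. ■

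### D. Sharpness

All examples below have $m=2$, $n=1$, $X_1=X_2=[-1,1]$, $\mathbf x(0)=0$, linear objectives, exact subgradients, and a symmetric link that is always present. They satisfy the assumptions of [22].

Theorem 3: Call the step sizes *admissible* if $S_2<\infty$ and $\sum\gamma_k=\infty$. Let $q\ge1$.
1) For any admissible step sizes, there is an example with bounded link noise in which $\mathbb E[N(\varepsilon)]\ge\frac12\#\{k:\alpha_k\ge\varepsilon\}$ for $0<\varepsilon\le1$. In this example $V_q=\infty$ almost surely if $\sum\alpha_k^q=\infty$.
2) For any admissible step sizes with $\lambda_k$ nonincreasing and $\sum\alpha_k\lambda_k^q=\infty$, there is a noiseless example with $V_q=\infty$.
3) There are admissible step sizes and an example with bounded link noise for which $V_2=\infty$ with positive probability.

Proof: 1) Take $f_1=f_2=0$, $r_{12}=r_{21}=1$ and $\xi_2=0$. Let the $\xi_1(k)$ be independent and uniform on $\{-3,3\}$. Let $\chi_k$ be the indicator of the event that either $x_1(k)\ge0$ and $\xi_1(k)=-3$, or $x_1(k)<0$ and $\xi_1(k)=3$. The $\chi_k$ are independent fair bits. Since $|x_2(k)-x_1(k)|\le2$,
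$$|x_1(k+1)-x_1(k)|\ge\chi_k\min(\alpha_k,1).$$
This gives the bound on $\mathbb E[N(\varepsilon)]$. If $\sum\alpha_k^q=\infty$, the independent variables $\chi_k\min(\alpha_k,1)^q\in[0,1]$ have nonsummable means. Their sum is then almost surely infinite, and so is $V_q$.

2) Take $f_1(x)=x$, $f_2(x)=-x$ and $r_{12}(k)=r_{21}(k)=\rho_k/2$ with $\rho_k\in\{1,4\}$. By symmetry, $x_2(k)=-x_1(k)$. Call this value $y_k$.

Admissibility gives $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Since $\sum\alpha_k\lambda_k^2<\infty$ and $\lambda_k$ is monotone, also $\lambda_k\to0$. Choose $k_0$ such that $\alpha_k\le1/4$ and $\lambda_k\le1$ for $k\ge k_0$. For these $k$ the unprojected update is a convex combination of $y_k$ and $\lambda_k/\rho_k$. The projection is therefore inactive, and
$$y_{k+1}-y_k=\alpha_k(\lambda_k-\rho_ky_k).\tag{15}$$

Choose $k_0<k_1<\cdots$ so that the sum of $\alpha_k$ over each interval $[k_j,k_{j+1})$ lies in $[1,2]$. Put $\rho_k=4$ on the intervals with odd $j$, and $\rho_k=1$ at all other times. Let $b_l=\lambda_{k_{2l}}$. Monotonicity gives $4\sum_lb_l^q\ge\sum_{k\ge k_0}\alpha_k\lambda_k^q=\infty$. The terms with $b_{l+1}<b_l/2$ decrease geometrically, so the sum over the remaining indices $l$ also diverges.

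Fix one of these remaining indices, and let $\omega_l$ be the oscillation of $y_k$ on $[k_{2l},k_{2l+2}]$. On this interval $b_l/2\le\lambda_k\le b_l$. Summing (15) over $[k_{2l},k_{2l+1})$ shows that $\lambda_k-y_k\le\omega_l$ for some $k$ there. Summing it over $[k_{2l+1},k_{2l+2})$ shows that $4y_{k'}-\lambda_{k'}\le\omega_l$ for some $k'$ there. Therefore
$$\omega_l\ge y_k-y_{k'}\ge\Big(\frac{b_l}2-\omega_l\Big)-\frac{b_l+\omega_l}4,$$
which gives $\omega_l\ge b_l/9$. Hence $V_q^q\ge\sum_l\omega_l^q=\infty$.

3) Use the example of part 1 with $\xi_1(k)$ uniform on $\{-1,1\}$. The squared $2$-variation of the first $T$ steps of a simple random walk is almost surely asymptotic to $2T\log\log T$ [10]. We can therefore choose $T_j\ge4^j$, $j\ge1$, such that a walk of $T_j$ steps has $2$-variation above $4^j\sqrt{T_j}$ with probability at least $1-2^{-j}$.

Divide time into consecutive stages of lengths $T_j$, and put $\alpha_k=2^{-j-1}/\sqrt{T_j}$ in stage $j$. Then $\sum\alpha_k^2=1/12$ and $\sum\alpha_k=\infty$. With $\gamma_k=\alpha_k/(1+\sum_{l\le k}\alpha_l)$, the step sizes are admissible by the Abel–Dini theorem. By the Borel–Cantelli lemma, almost surely the sequence $\sum_{l<k}\alpha_l\xi_1(l)$ has $2$-variation above $2^{j-1}$ in stage $j$ for all large $j$.

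Let $\tilde{\mathbf x}(k)$ follow the same recursion without projections. Since $\|I-\alpha_kL_k\|\le1$, the sequence $\|\tilde{\mathbf x}(k)\|^2+\sum_{l\ge k}\alpha_l^2$ is a nonnegative supermartingale with initial value $1/12$. By the maximal inequality, it stays below $1$ with probability at least $11/12$. On that event $\mathbf x(k)=\tilde{\mathbf x}(k)$ for all $k$, so
$$x_1(k)+x_2(k)=\sum_{l<k}\alpha_l\xi_1(l).$$
Thus $V_2=\infty$ with probability at least $11/12$. ■

Part 1 shows that the order $\varepsilon^{-2}$ in Theorem 2 is optimal. Given $\varepsilon\le1$, use $\alpha_k=\varepsilon$ and $\gamma_k=\varepsilon^2$ for $\lceil\varepsilon^{-2}\rceil$ steps, followed by a fixed admissible sequence. Then $S_2$ is bounded independently of $\varepsilon$, while $\mathbb E[N(\varepsilon)]\ge\varepsilon^{-2}/2$. Part 3 shows that the restriction $q>2$ in Theorem 2 is needed when $p=2$. Below the exponent $2$ we obtain an exact criterion.

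Corollary 2: Let the step sizes be admissible with $\gamma_k/\alpha_k$ nonincreasing, and let $1<q<2$. Then $V_q<\infty$ almost surely in every model satisfying Assumptions 1–3 with $p=2$ if and only if
$$\sum_k\alpha_k^q+\sum_k\alpha_k(\gamma_k/\alpha_k)^q<\infty.$$
For $\alpha_k=(k+1)^{-\theta_1}$ and $\gamma_k=(k+1)^{-\theta_2}$ with $\frac12<\theta_1<1$ and $\frac{1+\theta_1}2<\theta_2\le1$, this condition reads
$$q>q^*=\max\Big\{\frac1{\theta_1},\frac{1-\theta_1}{\theta_2-\theta_1}\Big\}.$$

Proof: Bounded second moments imply bounded $q$-th moments, so sufficiency follows from Theorem 2 with $p=q$. Necessity follows from parts 1 and 2 of Theorem 3. For power laws, the two series converge exactly when $q\theta_1>1$ and $\theta_1+q(\theta_2-\theta_1)>1$. ■

Since $1<q^*<2$ and $V_q$ is nonincreasing in $q$, the power-law criterion holds for all $q\ge1$. The first term of $q^*$ comes from the link noise, and the second from the changes of the network.

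## IV. Conclusion

We have strengthened the convergence theorem of [22] to jump and variation inequalities with optimal exponents. They hold for the same algorithm, with compact linearly regular constraint sets and balanced jointly connected networks. The summability conditions of [22] are the case $p=2$ of a family of conditions that governs the regularity of the trajectory. We have not determined the best dependence of the constants on the dimension $n$, or the exact criterion for finite $q$-variation when $\gamma_k/\alpha_k$ is not monotone.
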